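# Almost Every Win–Lose Game Is a Counter-Example to Karlin's Strong Conjecture for Alternating Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karlin conjectured that fictitious play converges at rate $O(t^{-1/2})$ in every zero-sum game. The known counter-examples, beginning with the identity matrices of Daskalakis and Pan, are special matrices. We show that, for alternating fictitious play with arbitrary tie-breaking, the conjecture fails in typical games with $0/1$ payoffs. In every such game whose equilibrium is unique and has support size $k\ge3$, some execution has duality gap at least $t^{-1/2+1/(8k)}$ for infinitely many $t$. This covers all but an exponentially small fraction of the $n\times n$ games with $0/1$ payoffs. In each of these games, a different tie-breaking gives rate $O(1/t)$.

## 1. Introduction

By von Neumann's minimax theorem, every finite two-player zero-sum game has an equilibrium. If $A$ is the payoff matrix of the row player, the equilibria are the pairs of mixed strategies at which the *duality gap*
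$$\operatorname{gap}(x,y)=\max_i\,(Ay)_i-\min_j\,(x^{\rm T}A)_j$$
vanishes.

Brown's *fictitious play* [6] describes how players might find such a pair. Let $x(t)$ and $y(t)$ be the empirical distributions of their first $t$ moves. In round $t+1$ the row player chooses a pure best response to $y(t)$, and then the column player chooses a pure best response to $x(t+1)$. The first move is arbitrary. This *alternating* version is Brown's original one [4], and it is the one we study. In the *simultaneous* version, the column player responds to $x(t)$ instead.

Robinson [12] proved that the gap tends to zero in both versions, and Shapiro [13] extracted the rate $O(t^{-1/(m+n-2)})$ for $m\times n$ games. Karlin expected much more.

**Conjecture 1** (Karlin [8])**.** *In every zero-sum game, $\operatorname{gap}(x(t),y(t))=O(t^{-1/2})$.*

Daskalakis and Pan [7] call this the *strong* conjecture when ties may be broken arbitrarily. They refuted it, for both versions, with executions of rate $\Theta(t^{-1/n})$ on the $n\times n$ identity matrix. They then asked two questions. Does the conjecture hold in games with random payoffs? Does some tie-breaking rule make it true?

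We answer both questions for *win–lose* games, whose payoffs are $0$ or $1$, with a unique equilibrium. This class contains their example.

**Theorem 1.** *Let $A$ be a win–lose game with a unique equilibrium, in which each player uses $k$ strategies.*

1. *If $k\ge3$, some execution of alternating fictitious play satisfies*
$$\operatorname{gap}(x(t),y(t))\ge t^{-\frac12+\frac1{8k}}\quad\text{for infinitely many }t.$$
*If $k\le2$, every execution has gap $O(t^{-1/2})$.*
2. *For every $k$, some execution is eventually periodic and has gap $O(1/t)$.*

*Both the slow and the fast execution can be chosen to extend any given finite execution.*

A recent theorem of Zhou [17] shows that random games have unique equilibria even when the payoffs are discrete. This gives the following consequence.

**Corollary 1.** *There are $C,c>0$ such that a uniformly random $n\times n$ win–lose game has, with probability at least $1-Ce^{-cn}$, one execution with gap at least $t^{-1/2+1/(8n)}$ infinitely often and another with gap $O(1/t)$.*

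Thus the failure of Karlin's rate needs neither the symmetry of the identity matrix nor engineered payoffs. In almost every win–lose game, tie-breaking alone decides whether fictitious play is polynomially slower or polynomially faster than Karlin predicted.

**Remark 1.** Our proof uses alternation, and we do not know whether Theorem 1 holds for the simultaneous version. It also uses exact ties, so it says nothing about continuously distributed payoffs. The executions depend on the matrix and are obtained by counting. The exponent in Part 1 is not optimal in general, as the identity matrices show.

**Related Work.** Wang [16] gave a $10\times10$ game in which simultaneous fictitious play has rate $\Theta(t^{-1/3})$ with no ties after the first step. Abernethy, Lazarsfeld and Wibisono [2] extended this to arbitrarily slow polynomial rates, and asked which structural properties guarantee Karlin's rate. Both papers design the matrix around a planned trajectory. Here the matrix is given, and we have no formula for its trajectories.

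Karlin's rate is known for diagonal games with lexicographic tie-breaking [1], and for symmetric play in generalized rock-paper-scissors [10]. Tie-breakings with rate $O(1/t)$ were known for identity matrices, namely the padding dynamics of [7], and for unweighted rock-paper-scissors [10]. Alternating play from an irrational prior can be as slow as $t^{-1/2}$ even in matching pennies [9].

We borrow several ideas. Treating the cumulative gap as an energy is standard [1, 10]. Volume preservation appears for continuous fictitious play in [14] and for alternating gradient play in [3]. Continuous orbits along which both players stay indifferent between two strategies were studied for a family of $3\times3$ games in [15]. Gaining from a padded $2\times2$ subgame that is repeatedly restarted is the idea behind the $3\times3$ example of [7].

## 2. Preliminaries

**Basic Definitions:** Throughout, $A=(a_{ij})$ is a win–lose game with a unique equilibrium $(x^*,y^*)$ and value $z$. The two supports then have the same size $k$, and no strategy outside them is a best response to the equilibrium [5]. Except in Corollary 1, constants may depend on the game and on the starting point of play.

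**Dynamic:** We describe executions by their cumulative payoff vectors.

**Definition 1.** A *dynamic* for $A$ is a sequence of vectors $U(t),V(t)$ satisfying
$$U(t+1)=U(t)+e_i^{\rm T}A,\qquad V(t+1)=V(t)+Ae_j,$$
where $V_i(t)=\max V(t)$ and $U_j(t+1)=\min U(t+1)$. In a *simultaneous dynamic*, the last condition is replaced by $U_j(t)=\min U(t)$.

Put $G(t)=\max V(t)-\min U(t)$. Executions are the dynamics that start from zero, and for them $G(t)=t\cdot\operatorname{gap}(x(t),y(t))$. We use Robinson's theorem in its uniform form [12, Lemma 4].

**(R)** *For every $\varepsilon>0$ there is $t_0$ such that every dynamic of either kind, from any initial vectors, satisfies $G(t)\le G(0)+\varepsilon t$ for all $t\ge t_0$.*

(Robinson normalizes $G(0)=0$. Adding a constant to $V$ does not affect play.)

By (R) and uniqueness, $(x(t),y(t))\to(x^*,y^*)$ uniformly over executions. So after some time $t_1$, only strategies in the supports are ever best responses. Fix any execution of length at least $t_1$. Its continuations are exactly the dynamics of the $k\times k$ subgame on the supports, started from certain integer vectors.

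The case $k=1$ is now trivial. **From here on, $A$ is $k\times k$ with $k\ge2$, both $x^*$ and $y^*$ are strictly positive, and the initial vectors are arbitrary integer vectors.**

**Positions:** A *position* $w$ is a pair $(U,V)$ of integer vectors, each taken modulo the all-ones vector. Positions form a lattice of rank
$$d=2k-2.$$
Let $r_i=(e_i^{\rm T}A,0)$ and $c_j=(0,Ae_j)$ be the effects of playing row $i$ and column $j$. Up to scaling, the only linear relations among the $r_i$ and among the $c_j$ are
$$\sum_i x_i^*r_i=0,\qquad \sum_j y_j^*c_j=0.\tag{1}$$
Indeed, another relation among the $r_i$ would give $x\ne0$ with $\sum_i x_i=0$ and $x^{\rm T}A$ constant. The constant equals $x^{\rm T}Ay^*=0$, so $x^*+\varepsilon x$ would also be optimal. The columns are handled in the same way. In particular, the vectors $r_i+c_j$ generate a subgroup $\Lambda_0$ of finite index.

The *slacks* of row $i$ and column $j$ are $u_i=\max V-V_i$ and $v_j=U_j-\min U$. Let $I(w)$ and $J(w)$ be the sets of rows and columns with slack zero. The *height* of $w$ is
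$$h(w)=\sum_i x_i^*u_i+\sum_j y_j^*v_j.$$
It is Lipschitz and comparable to a norm. Along a dynamic it differs from $G(t)$ by a constant. A position is determined by its $2k$ slacks, so
$$\#\{w:\ h(w)\le H\text{ and at least }s\text{ slacks are at most }1\}=O(H^{2k-s}).\tag{2}$$

A round changes the height by $-1$, $0$ or $1$. If the round $(i,j)$ from $w$ raises it, then $\min U$ stays fixed while $\max V$ rises. Hence there is a row $i'$ with
$$i,i'\in I(w),\qquad j\in J(w),\qquad a_{ij}=0,\qquad a_{i'j}=1.\tag{3}$$

**Definition 2.** Let $\Lambda$ be the coset of $\Lambda_0$ containing the initial position. The *position graph* has a *row vertex* for each point of $\Lambda$ and a separate *column vertex* for each point of $\Lambda+r_1$. A row vertex $w$ has an edge of weight $1/|I(w)|$ to the column vertex $w+r_i$, for each $i\in I(w)$. A column vertex $w$ has an edge of weight $1/|J(w)|$ to the row vertex $w+c_j$, for each $j\in J(w)$.

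Dynamics are directed paths in this graph. A move does not change the mover's own best responses, so *every vertex has total incoming weight $1$ and total outgoing weight $1$.*

There are two symmetries, and both swap row and column vertices. Exchanging the players gives the graph of the matrix $(1-a_{ji})$, whose value is $1-z$. Reversing all edges gives the graph of the matrix $(1-a_{ij})$, which has the same unique equilibrium.

A function $f$ from the vertices to $[0,1]$ is *$\delta$-monotone* if it drops by at most $\delta$ along every edge. For example, fix a starting vertex, and let $\theta(w)$ be the directed distance from it to $w$. Then
$$f_T(w)=\max\{0,\,1-\theta(w)/T\}$$
is $1/T$-monotone. To reach $w$ within $T$ moves, it suffices to show that $f_T(w)>0$.

**Outline of the Construction:** We use one observation twice. In a graph whose incoming and outgoing weights balance, the increases of a function cancel its decreases. A function that hardly decreases therefore hardly increases. On average, this lets us follow edges backwards when estimating $f_T$.

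We first apply this to the position graph. We find that tie-breaking can steer play from any vertex to any other, and that most vertices of height $H$ can be reached in about $H^2$ moves. This is Karlin's rate.

To go faster, we use positions at which both players are tied. In a win–lose game these *double ties* can be maintained, and they form a second, almost balanced graph. When the tied subgame is matching pennies, we can raise the height by order $\sqrt H$ in $O(H)$ moves and finish at another double tie. We then follow the second graph backwards to a new matching-pennies tie and repeat. This reaches height $H^{1+1/(2d)}$ in about $H^2$ moves.

## 3. The Counterexamples

Theorem 1 follows from two lemmas. Both hold for every choice of starting vertex.

**Lemma 1.** *Part 1: The position graph is strongly connected.*

*Part 2: Let $\Pi$ be the set of row vertices with $U_1=U_2$. If $H\to\infty$ and $T/H^2\to\infty$, then*
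$$\sum_{w\in\Pi,\ h(w)\le H}\bigl(1-f_T(w)\bigr)=o(H^{d-1}).$$

**Lemma 2.** *Let $k\ge3$. For every large integer $H$, some vertex of height at least $H^{1+1/(2d)}$ can be reached within $H^2\log H$ moves.*

*Proof of Theorem 1:* By Lemma 1, the starting vertex lies on a directed cycle. Following it forever keeps $G(t)$ bounded, which proves Part 2.

Let $k\ge3$. Apply Lemma 2 repeatedly, each time from the vertex last reached, and with $H$ large compared with the time already spent. This gives infinitely many $H$ and corresponding times $t\le 2H^2\log H$ with $G(t)\ge H^{1+1/(2d)}-O(1)$. Since $\frac1{4d}>\frac1{8k}$, we eventually have $G(t)\ge t^{1/2+1/(8k)}$ at these times.

If $k=2$, then $A$ is the identity matrix after reordering. Put $p=U_1-U_2$ and $q=V_1-V_2$, so that $h=(|p|+|q|)/2$. By (3), a round can raise the height only if it starts with $q=0$. After such a round from height $h$, the coordinate $q$ moves away from zero until $p$ reaches zero. This takes at least $2h-1$ rounds. Reaching height $H$ therefore takes $\Omega(H^2)$ rounds. $\Box$

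*Proof of Corollary 1:* Zhou [17] proves that, for a fixed symmetric entry law of finite positive variance, both players in the $n\times n$ game with independent entries have unique optimal strategies with probability at least $1-Ce^{-cn}$. Apply this to the entries $2a_{ij}-1$.

With probability at least $1-n^2(3/4)^n$, every two rows have a common $0$ and every two columns have a common $1$. On this event, $k\le2$ would force both $z=0$ and $z=1$. So $3\le k\le n$, and Theorem 1 applies. $\Box$

### Proof of Lemma 1

Let $\operatorname{Var}_H(f)$ be the sum of $|f(w')-f(w)|$ over the edges $w\to w'$ with $h(w)\le H$. We first compare this with the variation of $f$ in the lattice.

**Claim 1.** *For each $a\in\Lambda_0$ there is $C$ such that, for all functions $f$ and all $H\ge1$,*
$$\sum_{w\in\Lambda,\ h(w)\le H}|f(w+a)-f(w)|\le CH\operatorname{Var}_{CH}(f).$$

*Proof of Claim 1:* Call $w\mapsto w+r_i+c_j$ a *simultaneous move* if $i\in I(w)$ and $j\in J(w)$. Its two ends, viewed as vertices of the same kind, are joined by a path of at most four edges, ignoring directions.

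To see this, assume by symmetry that $w$ is a row vertex. If $j\in J(w+r_i)$, play $i$ and then $j$. Otherwise $a_{ij}=1$ and some $j'\in J(w)$ has $a_{ij'}=0$. We then use
$$w\ \leftarrow\ w-c_{j'}\ \to\ w-c_{j'}+c_j\ \to\ w-c_{j'}+c_j+r_i\ \to\ w+c_j+r_i .$$
The third edge exists because $c_j-c_{j'}$ raises $V_i$ by $1$ and no coordinate by more. The fourth exists because $j'\in J(w+r_i)$.

Fix a row $\rho$. Let $\Psi$ be the simultaneous move that breaks ties by fixed priority orders, in which the columns with $a_{\rho j}=0$ come first. It has three properties.

(i) *The move from $w+r_\rho$ to $\Psi(w)+r_\rho$ is also a simultaneous move.* The best rows are unchanged. By integrality and our choice of priorities, the column chosen at $w$ belongs to $J(w+r_\rho)$.

(ii) *$\Psi$ is injective.* Suppose $\Psi(w)=\Psi(w')$, with choices $(i,j)$ at $w$ and $(i',j')$ at $w'$. Put $\Delta=a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}$. From $w'=w+r_i-r_{i'}+c_j-c_{j'}$ we get
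$$u_{i'}(w)+u_i(w')=-\Delta,\qquad v_{j'}(w)+v_j(w')=\Delta.$$
So all four slacks vanish, and the fixed priorities give $i=i'$ and $j=j'$.

(iii) *If $h(w)\le H$, then $\rho\in I(\Psi^\tau w)$ for some $\tau\le CH$.* By (1), the origin is not in the convex hull of the $r_i$ with $i\ne\rho$. So $s$ steps that avoid $\rho$ move the position a distance at least $cs$. By (R), they move it at most $C(H+\varepsilon s)$ once $s\ge t_0$. For small $\varepsilon$ this forces $s=O(H)$.

Now join the row vertex $w$ to the column vertex $w+r_\rho$. Follow $\Psi$ to $\Psi^\tau w$, take the edge to $\Psi^\tau w+r_\rho$, and return along the points $\Psi^sw+r_\rho$ using (i). This path stays at height $O(H)$. By (ii), for each fixed $s$, every edge is used $O(1)$ times as $w$ varies. In total, every edge is used $O(H)$ times.

This proves the stated bound for translation by $r_\rho$. By symmetry it holds for the translation of column vertices by any $c_j$. Composing a fixed number of these translations and their inverses gives $a$. $\Box$

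**Claim 2.** *If $f$ is $\delta$-monotone, then $\operatorname{Var}_H(f)\le C(\delta H^d+H^{d-3})$.*

*Proof of Claim 2:* We may assume that $H$ is large. We modify the height so that it has no drift at most vertices. Let $\bar a(w)$ be the average entry of $A$ on $I(w)\times J(w)$, and put
$$P(w)=h(w)+\tfrac14\mathbf 1_{|I(w)|>1}+\tfrac14\mathbf 1_{|J(w)|>1}\mp\tfrac12\bigl(\bar a(w)-z\bigr),$$
with the minus sign at row vertices and the plus sign at column vertices. When row $i$ is played from $w$ to $w'$,
$$P(w')-P(w)=\tfrac12\bigl(\bar a(w)+\bar a(w')\bigr)-(\text{change in }\min U)+\tfrac14(\text{change in }\mathbf 1_{|J|>1}).$$

Call a strategy *close* if its slack is at most $1$. Suppose that at most three strategies are close at $w$.

- If only one row is close, then $J$ stays the same, grows from one column to two, or shrinks from two to one. The change in $P$ is respectively $0$, $\ \frac34-1+\frac14=0$, or $\frac14-0-\frac14=0$.
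- If two rows are close, then $J$ is a single column $j$ before and after the move. The change is $\bar a(w)-a_{ij}$, whose average over $i\in I(w)$ is zero.

Column moves are symmetric.

Let $\psi=\chi(P/H)$, where $\chi\ge0$ is a fixed smooth function equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Write $\omega$ for the edge weights. Since the incoming weights sum to $1$,
$$\sum_{w\to w'}\omega\,\psi(w')\bigl(f(w')-f(w)\bigr)=\sum_w f(w)\Bigl[\psi(w)-\sum_{w':\,w\to w'}\omega\,\psi(w')\Bigr].$$
The bracket vanishes if $h(w)>4H$ or only two strategies are close. By Taylor's formula it is $O(H^{-2})$ if three are close, and it is always $O(H^{-1})$. By (2), the right side is
$$O(H^{d-1}H^{-2}+H^{d-2}H^{-1})=O(H^{d-3}).$$
On the left, use $|f(w')-f(w)|\le f(w')-f(w)+2\delta$ and $\omega\ge1/k$. There are $O(H^d)$ edges with $\psi(w')\ne0$, so the claim follows. $\Box$

Identify $\Lambda$ with $\mathbb Z^d$ using a basis $a_1,\dots,a_d$ of $\Lambda_0$. Let $Q_H=[-H,H]^d$, and let $\langle f\rangle_H$ be the mean of $f$ over the row vertices in $Q_H$. For $\delta$-monotone $f$, Claims 1 and 2 give
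$$H^{1-d}\sum_{l}\sum_{w\in Q_H}|f(w+a_l)-f(w)|\le C(\delta H^2+H^{-1}).\tag{4}$$
Join any two points of $Q_H$ by changing one coordinate at a time. Averaging over pairs gives the usual Poincaré inequality, and hence
$$\bigl\langle\,|f-\langle f\rangle_H|\,\bigr\rangle_H\le C(\delta H^2+H^{-1}).\tag{5}$$
The same bound, with a larger constant, holds for $|\langle f\rangle_{2H}-\langle f\rangle_H|$. Summing over scales, for powers of two $H_0\le H$ we obtain
$$|\langle f\rangle_H-\langle f\rangle_{H_0}|\le C(\delta H^2+H_0^{-1}).\tag{6}$$

**Claim 3.** *Let $D$ be a nonempty set of vertices that no edge leaves. Then $D$ has density one among the row vertices.*

*Proof of Claim 3:* The indicator of $D$ is $0$-monotone. By (6), its means converge along powers of two, and by (5) the limit is $0$ or $1$. We must exclude $0$.

The heights of row vertices lie in one coset of $\mathbb Z$. Let $H$ be a large number in this coset, and let $S$ be the set of row vertices of $D$ with height at most $H$. A *fork* is a tuple $(w,i,i',j)$ that satisfies (3). Let $\Phi(H)$ count the forks with $w\in S$, and let $\varphi(H)$ count those among them with $h(w)=H$.

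Let $f$ be the indicator of $S$ together with its out-neighbors. An edge leaving this set completes a round from height $H$ to height $H+1$, so there are at most $\varphi(H)$ such edges. The entering edges have the same total weight as the leaving ones. Thus $O(\varphi(H))$ edges cross the boundary.

By Claim 1, at most $CH\varphi(H)$ lines in each coordinate direction meet $S$. The Loomis–Whitney inequality [11] bounds $|S|^{d-1}$ by the product of these $d$ numbers. Therefore
$$|S|^{1-1/d}\le CH\varphi(H).\tag{7}$$
In particular $\Phi(H)>0$. Since $\Phi(H)=O(H^d)$ and $\varphi(H)=\Phi(H)-\Phi(H-1)$, there are infinitely many $H$ with
$$\varphi(H)\le(d+1)\Phi(H)/H.$$
Fix a large one.

If $(w,i,i',j)$ is a fork and $e=r_i-r_{i'}$, then $(w+e,i,i',j)$ is also a fork. This is because $e$ lowers $U_j$ by $1$ and no coordinate by more. So the forks in $S$ with given labels $i,i',j$ split into maximal progressions $w,w+e,w+2e,\dots$. If $w$ is the last term of one, then $w+e\notin S$, and the edge $w+e\to w+r_i$ crosses the boundary.

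Hence there are $O(\varphi(H))=O(\Phi(H)/H)$ progressions. For small $c$, at least half of the forks in $S$ have at least $\ell=\lfloor cH\rfloor$ predecessors in their progression.

At such a fork we have $j\in J(w-\ell e)$. It follows that every column $j'$ with $a_{i'j'}=0$ has slack at least $\ell$ at $w$. So the round $(i',j)$ can be played $\ell$ times in succession. These rounds preserve the height, and therefore stay in $S$. After $s$ of them, row $i$ has slack $s$. The vertex reached and the labels thus determine both $s$ and $w$. Consequently
$$|S|\ge cH\,\Phi(H)\ge c'H^2\varphi(H).$$
With (7), this gives $|S|\ge c''H^d$ for infinitely many $H$, so the limit is not $0$. $\Box$

**Part 1:** Take any vertices $w$ and $w'$. By Claim 3, the vertices reachable from $w$ have density one among the row vertices. Playing the best row of least index is a bijection from row vertices to column vertices, with bounded displacement. So they also have density one among the column vertices. Claim 3 for the reversed graph says the same of the vertices from which $w'$ is reachable. The two sets must meet.

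**Part 2:** By Part 1, $\langle f_T\rangle_{H_0}\to1$ as $T\to\infty$, for each fixed $H_0$. Let $H\to\infty$ along powers of two with $T/H^2\to\infty$. Then (6) gives $\langle f_T\rangle_H\to1$.

Choose a basis vector $a_l$ that changes $U_1-U_2$. Each line of $Q_H$ in this direction meets $\Pi$ at most once. The value of $1-f_T$ there is at most its mean on the line plus its variation on the line. Summing over lines and using (4) gives
$$\sum_{w\in\Pi\cap Q_H}(1-f_T(w))=o(H^{d-1}).$$
Since the height is comparable to a norm, this proves Lemma 1. $\Box$

### Proof of Lemma 2

**Double ties:** Given rows $i,i'$ and columns $j,j'$, consider the *weight*
$$|a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}|.$$
If it is nonzero, we call $B=\{i,i'\}\times\{j,j'\}$ a *block*. Each block has a *step* $b_B$.

- A block of weight $1$ has three equal entries. It has one constant row $i$ and one constant column $j$, and $b_B=r_i+c_j$.
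- A block of weight $2$ is an identity matrix after reordering, and $b_B=r_i+r_{i'}+c_j+c_{j'}$.

A row vertex is *tied on $B$* if all four strategies of $B$ have slack zero. Whenever $w$ and $w+b_B$ are both tied on $B$, draw an *arc* from $w$ to $w+b_B$, with the weight of $B$.

Arcs preserve the height, and each arc can be played in at most four moves. For weight $1$, play $i$ and then $j$. For weight $2$, with $a_{ij}=a_{i'j'}=1$, play $i,j',i',j$ in this order.

**Claim 4.** *If $f$ is $\delta$-monotone, the sum of $|f(w')-f(w)|$ over the arcs $w\to w'$ of height at most $R$ is $O(\delta R^{d-2}+R^{d-4})$.*

*Proof of Claim 4:* We show that incoming and outgoing arc weights balance at every $w$ with $|I(w)|+|J(w)|\le5$. A step, forward or backward, changes the score of any strategy relative to its block by at most $1$. So strategies with positive slack never obstruct an arc. In particular, if just four strategies have slack zero and they form a block, it gives one arc in each direction.

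By symmetry, it remains to consider three best rows and two best columns. Write each row as its pair of entries in these columns. If two of the rows are equal, they stay tied with each other, and each block again gives one arc in each direction. Otherwise, up to exchanging the columns and complementing the entries (which reverses arcs), there are two cases.

| Best rows | Blocks with an incoming arc | Blocks with an outgoing arc |
|---|---|---|
| $00,\ 10,\ 01$ | $\{00,10\}$ and $\{00,01\}$, weight $1$ each | $\{10,01\}$, weight $2$ |
| $00,\ 10,\ 11$ | $\{00,10\}$, weight $1$ | $\{10,11\}$, weight $1$ |

Both cases balance. By (2), only $O(R^{d-4})$ vertices of height at most $R$ are unbalanced. The weighted sum of $f(w')-f(w)$ over the arcs is therefore $O(R^{d-4})$. There are $O(R^{d-2})$ arcs, and on each one $f(w')-f(w)\ge-4\delta$. The claim follows. $\Box$

**A matching-pennies block:** Exchanging the players if necessary, assume $z\le\frac12$. Rows $1$ and $2$ are distinct and earn the same against the positive vector $y^*$, so neither dominates the other. We may therefore number the columns so that $B_0=\{1,2\}\times\{1,2\}$ is the identity matrix. Write $b=b_{B_0}$.

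Call a row *rising* if its entries in columns $1,2$ are $11$, and *falling* if they are $00$. Call a column *rising* if its entries in rows $1,2$ are $00$, and *falling* if they are $11$. Along an arc of $B_0$, rising strategies lose one unit of slack and falling ones gain one. All other slacks are unchanged.

There is a falling row $\sigma$. Indeed, $\sum_i x_i^*(a_{i1}+a_{i2})=2z\le1$. Without a falling row we would have $a_{i1}+a_{i2}=1$ for all $i$. Then $c_1+c_2=0$, contradicting (1) because $k\ge3$. The same argument gives a rising column $\gamma_0$.

The next claim adapts the $2\times2$ dynamics of [7].

**Claim 5.** *Let $w$ be tied on $B_0$. Let $X_1,X_2,Y_1,Y_2$ be nonnegative integers with*
$$X_1+X_2=Y_1+Y_2=t,\qquad |X_1-X_2|+|Y_1-Y_2|=2N,\qquad t\ge9N^2.$$
*Suppose that all rising rows have slack at least $\min(Y_1,Y_2)$ and all rising columns have slack at least $\min(X_1,X_2)$. Then $w+X_1r_1+X_2r_2+Y_1c_1+Y_2c_2$ can be reached from $w$ in $t$ rounds.*

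*Proof of Claim 5:* First ignore the strategies outside $B_0$. Track $(p,q)=(U_1-U_2,V_1-V_2)$, which starts at the origin. A row move changes $p$ by the sign of $q$, and a column move changes $q$ by minus the sign of $p$. The sign of zero may be chosen to be either $1$ or $-1$.

On the diamond $|p|+|q|=2n\ge2$, which has $8n$ lattice points, one round can always move to the next point clockwise. For $n\ge0$, one round can also move from $(2n,0)$ to $(2n+1,-1)$. So $(X_1-X_2,Y_1-Y_2)$ can be reached in some number $t'\le9N^2$ of rounds. Necessarily $t'\equiv t\pmod 2$. Precede these rounds with $(t-t')/2$ copies of the two-round loop at the origin that plays row $1$, column $2$, row $2$, column $1$.

Now restore the other strategies. When the counts so far are $X'$ and $Y'$, the better row of $B_0$ has gained $\max(Y_1',Y_2')$. Only a rising row gains more, and its excess is $\min(Y_1',Y_2')$, which its slack covers. Likewise, the better column of $B_0$ has gained $\min(X_1',X_2')$. Only a rising column gains less, and its slack covers the difference. So every move is a best response in $A$. $\Box$

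**Jumps between double ties:** Fix a large integer $H$ and put $N=\lfloor\sqrt H/3\rfloor$. An *exit* is a row vertex tied on $B_0$ at which some rising strategy has slack zero and every falling strategy has slack at least $H$. An exit is *crowded* if at least three rising strategies have slack at most $2N$. Up to height $R$ there are $O(R^{d-3})$ exits, and $O(N^2R^{d-5})$ of them are crowded.

**Claim 6.** *There is a map $K$ from exits to exits with the following properties.*

*(a) $h(Kw)=h(w)+N$.*

*(b) Every exit has $O(1)$ preimages, and at most one if it is not crowded.*

*(c) For every $\delta$-monotone $f$ and every $R\ge H$,*
$$\sum_{\text{exits }w:\ h(w)\le R}\max\{0,\,f(w)-f(Kw)\}=O(\delta R^{d-2}+R^{d-4}).$$

*Proof of Claim 6:* At an exit $w$, let $\rho$ be a rising row of least slack and $\gamma$ a rising column of least slack, breaking ties by index. Put
$$\alpha=\min(u_\rho,N),\qquad \beta=\min(v_\gamma,N),\qquad s=N+\beta-\alpha,\qquad s'=2N-s.$$
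At least one of $\alpha,\beta$ is zero. If there is no rising row, put $\alpha=N$; then $s=0$ and $\rho$ is not used. Note that $s>0$ implies $\alpha=u_\rho$, and $s'>0$ implies $\beta=v_\gamma$. Define
$$Kw=w+\beta(r_1+r_2)-s\,r_\rho+\alpha(c_1+c_2)-s'c_\gamma.$$
This is a row vertex because $2\beta-s=2\alpha-s'$.

Starting at $Kw$, take the following $2N$ steps.

- *Case 1: $s'=0$, or $s,s'>0$ and $a_{\rho\gamma}=0$.* Take $s$ steps $r_\rho+c_1$ of the block $\{1,\rho\}\times\{1,2\}$. Then take $s'$ steps $r_1+c_\gamma$ of the block $\{1,\rho\}\times\{2,\gamma\}$.
- *Case 2: $s=0$, or $s,s'>0$ and $a_{\rho\gamma}=1$.* Take $s'$ steps $r_2+c_\gamma$ of the block $\{1,2\}\times\{1,\gamma\}$. Then take $s$ steps $r_\rho+c_1$ of the block $\{1,\rho\}\times\{1,\gamma\}$.

We check that these steps are arcs. Every point visited has the form
$$w+X_1r_1+X_2r_2+X_\rho r_\rho+Y_1c_1+Y_2c_2+Y_\gamma c_\gamma,$$
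where $\min(X_1,X_2)=\beta$, $\ Y_1\ge Y_2=\alpha$, and $X_\rho,Y_\gamma\le0$. Normalize $\max V=\min U=0$ at $w$. At the point visited,
$$V_i\le-u_i(w)+a_{i1}Y_1+a_{i2}\alpha\le Y_1,$$
$$U_j\ge v_j(w)+a_{1j}X_1+a_{2j}X_2+X_\rho\ge\beta+X_\rho,\tag{8}$$
since rising rows have $u_i(w)\ge\alpha$ and rising columns have $v_j(w)\ge\beta$. For $l=1,2$ we have $V_l=Y_l$ and $U_l=X_l+X_\rho$. Hence $\max V=Y_1$ and $\min U=\beta+X_\rho$. Moreover,
$$V_\rho=Y_1+a_{\rho\gamma}Y_\gamma\ \text{ if }s>0,\qquad U_\gamma=\beta+a_{\rho\gamma}X_\rho\ \text{ if }s'>0.\tag{9}$$

In Case 1, rows $1,\rho$ and column $2$ therefore have slack zero throughout. So does column $1$ on the first leg, where $X_1=\beta$, and column $\gamma$ on the second, where $X_\rho=0$. In Case 2, row $1$ and columns $1,\gamma$ have slack zero throughout. So does row $2$ on the first leg, where $Y_1=\alpha$, and row $\rho$ on the second, where $Y_\gamma=0$. Thus all the steps are arcs.

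The same formulas show that $Kw$ is tied on $B_0$ and that $\rho$ or $\gamma$ has slack zero there. By the bounds (8), no falling strategy has less slack at $Kw$ than at $w$. So $Kw$ is an exit. Its height exceeds that of $w$ by $\alpha-(\beta-s)=N$, which proves (a).

For (b), formula (9) gives
$$u_\rho(Kw)=a_{\rho\gamma}s'\ \text{ if }s>0,\qquad v_\gamma(Kw)=(1-a_{\rho\gamma})s\ \text{ if }s'>0.\tag{10}$$
The number $s$ determines $s'$, $\alpha$ and $\beta$. If $s'=0$, then $K$ leaves $V$ unchanged, so $Kw$ determines $\rho$ and hence $w$. The case $s=0$ is symmetric. If $s,s'>0$, then $Kw$ and the pair $(\rho,\gamma)$ determine $s$ by (10). So there are $O(1)$ preimages.

Suppose that an uncrowded exit $w'$ has two distinct preimages. They cannot both have $s'=0$, or both have $s=0$. Between them they therefore use a rising row $\rho$ and a rising column $\gamma$. By (10), every rising strategy used has slack at most $2N$ at $w'$, so they use no others.

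If $a_{\rho\gamma}=1$, a preimage with $s>0$ has $u_\rho(w')=s'<2N$. A preimage $w$ with $s=0$ has $u_\rho(w')=u_\rho(w)+N\ge2N$. So $w'$ determines $s$. If $a_{\rho\gamma}=0$, the slack $v_\gamma(w')$ determines $s$ in the same way. The preimages then coincide, a contradiction. This proves (b).

For (c), let $w''$ be the end of the $2N$ arcs above. There $X_\rho=Y_\gamma=0$ and $|X_1-X_2|+|Y_1-Y_2|=2N$. The vertex $w-Hb$ is tied on $B_0$, and its rising slacks exceed those of $w$ by $H$. By Claim 5, with all four counts increased by $H$, we can reach $w''$ from it in $O(H)$ moves. We obtain the chain
$$w\ \xleftarrow{\ H\text{ arcs}\ }\ w-Hb\ \xrightarrow{\ O(H)\text{ moves}\ }\ w''\ \xleftarrow{\ 2N\text{ arcs}\ }\ Kw.$$
So $f(w)-f(Kw)$ is at most $O(\delta H)$ plus the variation of $f$ on the two groups of arcs.

Each arc serves $O(1)$ exits $w$. An arc in the first group determines $w$, because a line in direction $b$ contains at most one exit. In the second group, $V_1-V_2$ and $|U_1-U_2|$ count the steps taken on the two legs. The arc thus determines $Kw$ once $\rho$, $\gamma$ and the case are known, and (b) applies. Summing over exits and using Claim 4 proves (c). $\Box$

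**Reaching the exits:** From now on let $T=H^2\log H$, $f=f_T$ and $\delta=1/T$.

**Claim 7.** *There is a set $W$ of $\Omega(H^{d-3})$ exits of height $O(H)$ on which the mean of $f$ is $1-o(1)$.*

*Proof of Claim 7:* Let $W$ consist of the row vertices tied on $B_0$ with $v_{\gamma_0}=0$, with $u_\sigma\in[2H,3H]$, and with every other slack outside $B_0$ in $[5H,6H]$. These are exits.

The equations $V_1=V_2$ and $U_1=U_2=U_{\gamma_0}$ have a solution in $\Lambda$. Indeed, $r_1-r_\sigma$ changes $U_1-U_2$ by $1$, and $c_1-c_{\gamma_0}$ changes $V_1-V_2$ by $1$. The vector $b$ preserves both differences and changes $U_{\gamma_0}-U_1$ by $-1$. Since $\Lambda_0$ has finite index, $|W|=\Omega(H^{d-3})$.

For $w\in W$ and integers $0\le p,q\le H$, consider
$$w_{p,q}=w-u_\sigma(w)\,b-p(r_\sigma+c_1)-q(r_\sigma+c_2).$$
At $w_{0,0}$, the strategies of $B_0$ and the row $\sigma$ have slack zero, and all other slacks are at least $2H$. So at $w_{p,q}$, row $\sigma$ and columns $1,2$ have slack zero, while rows $1,2$ have slacks $p,q$.

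In particular, the points $w_{p,q}$ lie in $\Pi$, and they are distinct for distinct $(w,p,q)$. From $w_{p,q}$ we reach $w$ in $O(H)$ moves, by playing $\sigma$ against columns $1,2$ and then following arcs of $B_0$. Therefore
$$1-f(w)\le1-f(w_{p,q})+O(H/T).$$
Average over these $\Omega(H^{d-1})$ points and apply Part 2 of Lemma 1. $\Box$

**Iterating the jump:** Put $R=H^{1+1/(2d)}$ and $L=\lceil R/N\rceil$. For $w\in W$, the exits $Kw,\dots,K^Lw$ have height at most $2R$, and the last has height at least $R$. Call $w$ *good* if none of them is crowded.

Suppose that $K^lw$ is the first crowded one. By Claim 6(b), this exit and $l$ determine $w$ up to $O(1)$ choices. So the number of points of $W$ that are not good is
$$O(LN^2R^{d-5})=O(NR^{d-4})=O(H^{d-3-2/d})=o(|W|).$$

For each $l\le L$, the map $K^l$ is injective on the good points. Applying Claim 6(c) once for each of the $L$ jumps gives
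$$\sum_{w\text{ good}}\bigl(f(w)-f(K^Lw)\bigr)\le CL\,(\delta R^{d-2}+R^{d-4})=O\bigl(H^{d-3-1/(2d)}\bigr)=o(|W|).$$
By Claim 7, the sum of $f(w)$ over the good points is $(1-o(1))|W|$. Hence $f(K^Lw)>0$ for some good $w$. This vertex has height at least $R$ and can be reached within $T$ moves, which proves Lemma 2. $\Box$

**Remark 2.** Lemma 1 gives more than Part 2 of Theorem 1. Fix a vertex, and always break ties along a shortest nonempty path to it. This rule depends only on the current position and on whose turn it is, and it makes play eventually periodic from every vertex. By (1), the frequencies of play over one period are exactly $x^*$ and $y^*$.
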